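# General *M*-Estimation with Many Parameters: Normality Outside a Small Subspace

Claude

*Autonomous unpublished manuscript*

We study an *M*-estimator of $p$ parameters defined by $n$ independent convex dispersion functions, which need be neither differentiable nor of regression type. The mean dispersion is assumed smooth and well conditioned, and the scores satisfy pointwise conditions of exponential integrability and continuity in mean. For $p$ up to a small multiple of $n$, the Bahadur remainder $R$ is shown to satisfy
$$\mathrm E\,R'AR\le C\,(p^{1/2}n^{-3/2}\operatorname{tr}A+p^2n^{-2}\|A\|)$$
for every nonnegative definite $A$. Both terms are optimal when $p\to\infty$ and $p=o(n)$. If the score covariance is uniformly nondegenerate, $p=o(n)$ and $p^2/(nq)\to0$, then all contrasts orthogonal to a nonrandom subspace of dimension $q-1$ have the classical normal limit. The condition on $q$ cannot be weakened for this class of models, whatever centering and scaling are used. Differences of convex functions are covered at the cost of a logarithmic factor.

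*Key words and phrases:* General *M*-estimation, Bahadur representation, increasing dimension, Gibbs measure.

## 1. INTRODUCTION

Since Huber (1967), the large sample theory of *M*-estimation has rested on approximating the estimator by a sum of scores. Bai and Wu (1997) did this without reference to any regression model. Let $y_1,\dots,y_n$ be random vectors, and let $\rho_i(\beta)=\rho_i(y_i,\beta)$ be jointly measurable dispersion functions, with $\beta$ in an open convex set $\Omega\subset\mathbb R^p$. The estimator $\hat\beta$ minimizes
$$F(\beta)=\sum_{i=1}^n\rho_i(\beta).\tag{1.1}$$
Let $\psi_i$ be a measurable subgradient of $\rho_i$, and put $\Psi=\sum_i\psi_i$. Let $\beta_0$ minimize the mean dispersion $M(\beta)=n^{-1}\mathrm E[F(\beta)-F(\beta_0)]$, and put $G=\nabla^2M(\beta_0)$. The Bahadur remainder is
$$R=\hat\beta-\beta_0+(nG)^{-1}\Psi(\beta_0).\tag{1.2}$$
Theorem 2.4 of Bai and Wu shows that, for fixed $p$ and convex $\rho_i$, pointwise moment conditions make $R$ negligible, so that $\hat\beta$ is asymptotically normal. See Niemiro (1992) for the i.i.d. case.

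When $p$ grows, known results need more structure. Huber (1973), Portnoy (1985) and Mammen (1989) treated linear models with smooth scores. Normal limits with $p$ proportional to $n$ are available for smooth dispersions of a linear predictor (Lei, Bickel and El Karoui, 2018; Bellec, Shen and Zhang, 2022; Louart, 2026). For smooth estimating equations, Lin *et al.* (2024) showed that a bias appears at $p^2\asymp n$ and can be removed by the jackknife.

The closest general theorem is that of He and Shao (2000), which assumes uniform bounds on the score process. In regression it gives normality of contrasts under $p^2\log p=o(n)$ for smooth scores, and under $p^3\log^2p=o(n)$ for scores with jumps; see also Welsh (1989) and Belloni *et al.* (2019). Chen, Fu, Tu and Zhang (2026) recently obtained $|R|=O_P\{(p/n)^{3/4}\log^{1/2}n+p\log n/n\}$ for convex Lipschitz functions of a residual, and extended their analysis to finite maxima of affine costs.

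A bound of order $(p/n)^{3/4}$ on $|R|$ leaves about $p^{3/2}n^{-1/2}$ directions in which $R$ may be as large as the sampling error. We show that the correct number is $p^2/n$. This holds throughout the range $p=o(n)$, for arbitrary convex dispersions satisfying the pointwise assumptions of Section 2. No entropy or equicontinuity condition is imposed, and no logarithm is lost.

We also construct a symmetric model in which a number of coordinates of order $p^2/n$ equal their true values *exactly*, with high probability. The exceptional directions are therefore not caused by bias alone. An atom at the true value was found earlier by Chiang and Wu (2026, Proposition G.3), for a slope of fixed dimension in a serially dependent panel.

The proof replaces $\hat\beta$ by a Gibbs measure, from which one or two observations can be removed by exact reweighting. This is the cavity method (Talagrand, 2011); El Karoui *et al.* (2013) used leave-one-out arguments for *M*-estimators. The Gibbs measure is the exponential mechanism of McSherry and Talwar (2007), analyzed for convex losses by Bassily, Smith and Thakurta (2014). That a stable output barely changes the conditional law of one observation is also an idea from differential privacy (Rogers *et al.*, 2016). The cancellation of cross terms is familiar from stability theory (Bousquet and Elisseeff, 2002), and lower tail bounds for nonnegative convexity gaps were used by Carmon, Livni and Yehudayoff (2024). Chen *et al.* (2026) established empirical curvature at scale $p\log n/n$ in their models. Our induction reaches scale $p/n$ near the minimizer when $p\ge n^{1/4}$.

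Unlike Bai and Wu, we require independence and exponential moments, so for fixed $p$ our results do not contain theirs. The observations need not be identically distributed, but fixed designs of growing dimension generally fall outside our assumptions.

Section 2 treats convex dispersions and Section 3 differences of convex functions. Section 4 contains examples, including those that prove optimality.

## 2. ASYMPTOTICS FOR CONVEX DISPERSIONS

From now on the $y_i$ are independent, and in this section each $\rho_i$ is convex. Let $\mathcal B\subset\Omega$ and $\Theta$ be the closed balls about $\beta_0$ of radii $1$ and $1/4$. Other fixed radii are handled by rescaling $\beta$. So that moments exist, $\hat\beta$ denotes any measurable minimizer of $F$ over $\Theta$.

We assume the following for some $K\ge2$, all $i$, all $|u|,|v|\le1$ and all $\beta,\beta_1,\beta_2\in\mathcal B$.

**(A1)** $M$ is twice continuously differentiable, $\nabla M=n^{-1}\mathrm E\Psi$, $\nabla M(\beta_0)=0$, and
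$$K^{-1}I\le\nabla^2M(\beta)\le KI,\qquad |\nabla M(\beta)-G(\beta-\beta_0)|\le K|\beta-\beta_0|^2.$$

**(A2)** $\mathrm E\exp(|v'\psi_i(\beta)|/K)\le K$.

**(A3)** $\mathrm E\{|u'(\psi_i(\beta_1)-\psi_i(\beta_2))|\exp(|v'\psi_i(\beta)|/K)\}\le K(|\beta_1-\beta_2|+n^{-1})$.

The letters $C$ and $c$ denote positive constants, which may change from line to line. Both $C$ and $1/c$ are bounded by universal powers of $K$.

*Remark.* Up to a logarithm, (A3) follows from convexity. Suppose that (A2) holds and that each $\mathrm E\rho_i$ has a $K$-Lipschitz gradient on the ball of radius $3$ about $\beta_0$. Put
$$D(z)=\rho_i(\beta_2+z)-\rho_i(\beta_2)-z'\psi_i(\beta_2)\ge0,$$
$h=\beta_1-\beta_2$ and $X=|u'(\psi_i(\beta_1)-\psi_i(\beta_2))|$. The subgradient inequality for $D$ at $h$ gives $|h|X\le D(h+|h|u)+D(h-|h|u)$. Since $\mathrm ED(z)\le K|z|^2/2$,
$$\mathrm EX\le2K|\beta_1-\beta_2|.\tag{2.1}$$
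Let $Y=|v'\psi_i(\beta)|$ and $K_1=8K\log(nK)$. Splitting at $Y=K_1$ and using (A2),
$$\mathrm EXe^{Y/K_1}\le e\,\mathrm EX+e^{-K_1/(4K)}\mathrm EXe^{Y/(2K)}\le2eK|h|+4n^{-2}.$$
Thus (A3) holds with $K_1$ in place of $K$. Theorems 2.1 and 2.2 then hold with $C$ and $1/c$ replaced by powers of $K\log(nK)$.

Our main results are as follows.

**THEOREM 2.1.** *Assume* (A1)–(A3) *and $p\le cn$. With probability at least $1-3e^{-cn}$, $F$ has the same minimizers over $\Theta$ as over $\Omega$. For every nonrandom nonnegative definite matrix $A$,*
$$\mathrm E\,R'AR\le C\left(\frac{p^{1/2}}{n^{3/2}}\operatorname{tr}A+\frac{p^2}{n^2}\|A\|\right).\tag{2.2}$$

**THEOREM 2.2.** *Assume in addition that $Q=n^{-1}\operatorname{Cov}\Psi(\beta_0)\ge K^{-1}I$. For $1\le q\le p$ put*
$$\varepsilon_q=\sqrt{p/n}+p^2/(nq).$$
*There is a nonrandom subspace $V_q$ of dimension $q-1$ such that every unit vector $a\perp V_q$ satisfies $n\mathrm E(a'R)^2\le C\varepsilon_q$ and*
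$$\sup_x\left|P\left(\frac{\sqrt n\,a'(\hat\beta-\beta_0)}{(a'G^{-1}QG^{-1}a)^{1/2}}\le x\right)-\Phi(x)\right|\le C\varepsilon_q^{1/3}.\tag{2.3}$$
*In any given orthonormal basis, these bounds hold for all but at most $q-1$ basis vectors.*

**THEOREM 2.3.** *Let $p=o(n)$, let $q=q_n\ge1$ be such that $nq/p^2$ is bounded, and let $0<\delta<1$. There are i.i.d. models which, for large $n$, satisfy the assumptions of Theorem* 2.2 *with a fixed $K$, and in which the first $q$ coordinates of $\hat\beta-\beta_0$ all vanish with probability at least $1-\delta$.*

*Remark.* In these models, every subspace of dimension less than $q$ is orthogonal to a contrast whose estimator has an atom of mass at least $1-\delta$. No centering or scaling makes that estimator asymptotically normal. Hence, for $p=o(n)$, the condition $p^2/(nq)\to0$ is necessary and sufficient for normality outside $q-1$ dimensions to hold in all our models. The case $q=1$ concerns all contrasts.

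Theorem 2.3 is proved in Section 4.2. Four lemmas are needed for Theorem 2.1. Take $\beta_0=0$ and put $m=\max(p,n^{1/4})$. The condition $p\le cn$ makes $m/n$ as small as required. For a function $f\ge0$ of $y_i$, define
$$\mathcal E_if=\sup_{|v|\le1,\ \beta\in\mathcal B}\mathrm E\{f\exp(|v'\psi_i(\beta)|/(2K))\}.$$
We often use a $1/2$-net of the unit sphere with at most $5^p$ points. Its convex hull contains $\mathcal B/2$.

**LEMMA 2.1.** (a) *Let $X=|u'(\psi_i(\beta_1)-\psi_i(\beta_2))|$, and let $Y$ be either $X$ or $|v'\psi_i(\beta)|$. Then*
$$\mathcal E_ie^{Y/(4K)}\le K,\qquad \mathcal E_i(Xe^{Y/(4K)})\le K(|\beta_1-\beta_2|+n^{-1}).$$

(b) *Let $\nu$ be a nonrandom probability on a set $B\subset\Theta$ of diameter at most $4t$. Put*
$$\lambda=\frac1{16Kt},\qquad w_i(\beta)=\frac{e^{-\lambda\rho_i(\beta)}}{\nu(e^{-\lambda\rho_i})}.\tag{2.4}$$
*Then $\mathrm E\{fw_i(\beta)^k\}\le\mathcal E_if$ for $\beta\in B$, $f\ge0$ and $k=-1,1,2$.*

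(c) *There is a random variable $L$ bounding the norms of all subgradients of all $\rho_i$ on $\Theta$, with $P(L>Cm)\le e^{-m}$ and $\mathrm EL^8\le Cn^8$.*

*Proof.* In (a), each exponent is at most a convex combination of terms $|v'\psi_i(\beta)|/K$. Use the convexity of the exponential, (A2) and (A3).

For (b), Jensen's inequality gives
$$w_i(\beta)^k\le\int\exp\{2\lambda|\rho_i(\beta)-\rho_i(\beta_1)|\}\,\nu(d\beta_1).$$
Write the difference as an integral of $(\beta-\beta_1)'\psi_i$ along the segment, and apply Jensen's inequality again. The result follows because $2\lambda|\beta-\beta_1|\le1/(2K)$.

For (c), let $N$ be the maximum of $|\rho_i(x)-\rho_i(0)|$ over $i$ and over $x$ in the net. By convexity, $|\rho_i-\rho_i(0)|\le N$ on $\mathcal B/2$, so we may take $L=8N$. By (A2), $\mathrm Ee^{N/K}\le n5^pK$, which gives both bounds. ∎

Call a law $H$ for $y_i$ *tame* if, for all $f\ge0$ with $\mathcal E_if<\infty$,
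$$H(f)\le K\mathcal E_if,\qquad(\mathrm Ef)^2\le K\,H(f)\,\mathcal E_if.$$
Here $\mathrm E$ refers to the true law. The true law is tame, and so is any mixture of tame laws.

The law with density $w_i(\beta)/\mathrm Ew_i(\beta)$ is also tame. Indeed, Lemma 2.1 gives $\mathrm Ew_i\le K$ and $1/\mathrm Ew_i\le\mathrm Ew_i^{-1}\le K$, while $(\mathrm Ef)^2\le\mathrm E(fw_i)\mathrm E(f/w_i)$.

**LEMMA 2.2.** *Consider any joint law of $b\in\Theta$ and $y_1,\dots,y_n$ under which each $y_i$ has a tame conditional law given $(b,y_1,\dots,y_{i-1})$. If $Cm/n\le t\le1/16$, the following hold with probability at least $1-2e^{-cnt}$.*

(i) *Any two subgradients of $F$ at points within $3t$ of $b$ differ by at most $C_1nt$.*

(ii) *$F(x+h)+F(x-h)-2F(x)\ge c_1nt^2$ whenever $|x-b|\le2t$ and $|h|=t/4$.*

*Proof.* Condition on $b$, and put $D(h)=F(b+h)-F(b)-h'\Psi(b)\ge0$. For a unit vector $u$,
$$D(8tu)\le8t\sum_iX_i,\qquad X_i=|u'(\psi_i(b+8tu)-\psi_i(b))|.$$
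By tameness, Lemma 2.1(a) and $e^z\le1+ze^z$, the conditional mean of $e^{X_i/(4K)}$ given the past is at most $1+Ct$. Hence $\sum X_i\le Cnt$ except with probability $e^{-nt}$. A union bound over the net and convexity give $D\le Cnt^2$ on $|h|\le4t$. The subgradients of $D$ on $|h|\le3t$ are then bounded by $Cnt$, which proves (i).

Now fix $x$ and $h$ as in (ii), put $u=h/|h|$, and let
$$X_i=\{\rho_i(x+h)+\rho_i(x-h)-2\rho_i(x)\}/|h|.$$
Then $0\le X_i\le|u'(\psi_i(x+h)-\psi_i(x-h))|$, so $\mathcal E_iX_i$ and $\mathcal E_iX_i^2$ are at most $Ct$. By (A1), $\sum\mathrm EX_i\ge nt/(4K)$ under the true law.

By tameness, the conditional mean of $X_i$ is at least $c(\mathrm EX_i)^2/t$, and its conditional second moment is at most $Ct$. The lower bounds sum to at least $cnt$, by the Cauchy–Schwarz inequality. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the mean of $\exp(-s\sum X_i)$ is at most $\exp(-csnt+Cs^2nt)$. Taking $s>0$ small shows that $\sum X_i\ge cnt$ except with probability $e^{-cnt}$.

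Apply this on a net of pairs $(x,h)$ whose mesh is a small multiple of $t$. Such a net has at most $C^p$ points. Second differences of $F$ equal those of $D(\cdot-b)$, which is $Cnt$-Lipschitz on the relevant ball. The bound therefore extends to all pairs. ∎

This lemma already gives consistency. Take $b=0$, the true law, and $x=h$. On the event of the lemma,
$$F(2h)-F(0)\ge c_1nt^2+2\{F(h)-F(0)\}\ge c_1nt^2-t|\Psi(0)|/2.$$
If this is positive for all $|h|=t/4$, then $F$ attains its minimum over $\Omega$, and only within $t/2$ of the origin. Bernstein's inequality and the net give $P(|\Psi(0)|>c_1nt)\le5^pe^{-cnt^2}$. Consequently
$$P(|\hat\beta|>t)\le3e^{-cnt^2}\quad(C\sqrt{p/n}\le t\le1/16),\qquad\mathrm E|\hat\beta|^4\le Cp^2/n^2.\tag{2.5}$$
The case $t=1/16$ proves the first assertion of Theorem 2.1.

For a set $J$ of at most two indices, let $F_J=\sum_{i\notin J}\rho_i$. Let $b_J$ minimize $F_J$ over $\Theta$, chosen as a measurable function of $(y_i)_{i\notin J}$. Given $t$, take $\lambda$ as in (2.4). Let $\Pi_J$ be the probability on $\Theta$ with density proportional to $e^{-\lambda F_J}$, and put
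$$B_J=\{\beta\in\Theta:|\beta-b_J|\le2t\}.$$
We write $\Pi$ for $\Pi_\emptyset$, and use the subscript $i$ for $\{i\}$.

**LEMMA 2.3.** *There is a nonrandom $t$ with $m/n\le t\le\min(Cm/n,1)$ such that, with probability at least $1-Cn^{-100}$,*
$$\begin{gathered}|b_J-\hat\beta|\le t,\qquad\Pi_J(|\beta-\hat\beta|>t)\le e^{-m}\qquad\text{for all }|J|\le2,\\ |\Psi(\beta)|\le Cnt\qquad\text{for all }\beta\in\Theta\text{ with }|\beta-\hat\beta|\le t.\end{gathered}\tag{2.6}$$

*Proof.* Put $\kappa=\min(4c_1,1/(4C_1))$. Consider scales $t\ge C_0m/n$, with $C_0$ large. Let $\mathcal G(t)$ be the event that $|\hat\beta|\le1/16$, $L\le\kappa nt/4$, and, for $\beta\in\Theta$,
$$\begin{aligned}F(\beta)-F(\hat\beta)&\ge\kappa nt|\beta-\hat\beta|&&\text{if }|\beta-\hat\beta|\ge t,\\ |\Psi(\beta)|&\le nt/\kappa&&\text{if }|\beta-\hat\beta|\le t.\end{aligned}$$

*Step 1: $\mathcal G(t)$ implies* (2.6). On $\mathcal G(t)$ we have $F_J(\beta)-F_J(\hat\beta)\ge\kappa nt^2/2$ whenever $|\beta-\hat\beta|\ge t$. Hence $|b_J-\hat\beta|\le t$. Put $f=F_J-F_J(b_J)$. By convexity $f((\beta+b_J)/2)\le f(\beta)/2$, and a change of variables gives
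$$\int_\Theta e^{-\lambda f/2}\le2^p\int_\Theta e^{-\lambda f}.$$
By Markov's inequality,
$$\Pi_J(|\beta-\hat\beta|>t)\le2^pe^{-\kappa nt/(64K)}\le e^{-m}.$$

*Step 2: a sufficient condition for $\mathcal G(t/2)$.* Suppose that (i) and (ii) of Lemma 2.2 hold at $(b,t)$, that $|b-\hat\beta|\le t$ and $|\hat\beta|\le1/16$, and that $L\le\kappa nt/8$. Since $0$ is a subgradient of $F$ at $\hat\beta$, (i) gives the required bound on $\Psi$. Taking $x=\hat\beta+h$ in (ii) gives $F(\hat\beta+2h)-F(\hat\beta)\ge c_1nt^2$. Convexity along rays then gives the required growth, so $\mathcal G(t/2)$ holds.

Put $\alpha(t)=P(\mathcal G(t)^c)+e^{-m}$. Taking $b=0$ and $t=1/16$, and using (2.5) and Lemmas 2.1(c) and 2.2, we obtain $\alpha(1/32)\le7e^{-m}$.

*Step 3: induction on the scale.* Let $2C_0m/n\le t\le1/32$. Given the data, draw $b$ from $\Pi$, and call the joint law $P$. Let $P^{(i)}$ be the joint law when $b$ is drawn from $\Pi(\cdot\mid B_i)$ instead. By Step 1, its total variation distance from $P$ is at most $\mathrm E\Pi(B_i^c)\le\alpha(t)$.

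Now $\Pi(\cdot\mid B_i)=w_i\nu$, where $\nu=\Pi_i(\cdot\mid B_i)$ does not depend on $y_i$. Under $P^{(i)}$, therefore, the conditional law of $y_i$ given $b$ and all other observations has density proportional to $w_i(b)$, and is tame. Its conditional law given $(b,y_1,\dots,y_{i-1})$ is a mixture of such laws, and is tame too.

Define $P^*$ by giving $b$ its $P$-marginal and generating each $y_i$ in turn from this last conditional law, using the true law on null sets. Let $d_i$ be the total variation distance between the laws of $(b,y_1,\dots,y_i)$ under $P^*$ and $P$. Comparing both with $P^{(i)}$ gives $d_i\le d_{i-1}+2\alpha(t)$, and $d_0=0$.

Lemma 2.2 applies under $P^*$. Under $P$, its conclusions thus fail with probability at most $2n\alpha(t)+2e^{-m}$. The other conditions of Step 2 fail with probability at most $\alpha(t)+e^{-m}$. Hence
$$\alpha(t/2)\le(2n+5)\alpha(t).$$
After at most $\log_2n$ halvings we reach $t\in[C_0m/n,2C_0m/n]$, with
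$$\alpha(t)\le7(2n+5)^{\log_2n}e^{-n^{1/4}}\le Cn^{-100}.\qquad∎$$

The last lemma does not use convexity.

**LEMMA 2.4.** *Assume* (A1)–(A3). *Suppose that $p/n\le t\le1$, $\mathrm EL^8\le Cn^8$ and $\mathrm E|\hat\beta|^4\le C(p^2/n^2+t^4)$. Suppose also that* (2.6) *holds with probability at least $1-Cn^{-100}$, for some $m\ge n^{1/4}$. Then, for $0\le A\le I$,*
$$\mathrm E\,R'AR\le C(p^{1/2}n^{-3/2}\operatorname{tr}A+t^2).$$

*Proof.* Write $\|U\|_A^2=\mathrm E\,U'AU$, and let $\mathrm E_i$ integrate over $y_i$ only. Define
$$\xi_i(\beta)=\psi_i(\beta)-\psi_i(0)-\mathrm E\{\psi_i(\beta)-\psi_i(0)\},\qquad W=-\Psi(0)-n\Pi(\nabla M),$$
$$T_i=\Pi_i(\xi_i),\qquad S_i=\Pi(\xi_i)-\Pi_i(\xi_i),\qquad T=\sum T_i,\qquad S=\sum S_i.$$
Then
$$W=T+S-\Pi(\Psi),\qquad nGR=-W+n\{G\hat\beta-\Pi(\nabla M)\}.\tag{2.7}$$
By (2.6), (A1) and the moment hypotheses, the last term in each identity has $L^2$ norm at most $Cnt$.

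We shall replace measures $\Pi_{J_1}$ by $\Pi_{J_1}(\cdot\mid B_J)$ in the vectors $T_i$, $S_i$ and $W$. By (2.6), $\mathrm E\Pi_{J_1}(B_J^c)\le Cn^{-100}$, and the integrands are bounded by $C(L+n)$. Each replacement therefore has $L^2$ error at most $Cn^{-24}$. The vectors themselves have $L^2$ norm at most $Cn^2$. So the total error in the sums below is $O(1)$, which is absorbed by $Cn^2t^2$.

For a given $J$, we condition on the observations outside $J$ and write
$$b=b_J,\qquad\nu=\Pi_J(\cdot\mid B_J),\qquad\zeta_i(\beta)=\xi_i(\beta)-\xi_i(b).$$
The weights $w_i$, $i\in J$, are given by (2.4). For $\beta\in B_J$ and unit $u$, Lemma 2.1(a) gives
$$\mathcal E_i|u'\zeta_i(\beta)|\le Ct,\qquad\mathcal E_i\{|u'\zeta_i(\beta)|\,|u'\psi_i(0)|\}\le Ct.\tag{2.8}$$
By Lemma 2.1(b), these bounds also hold for $\mathrm E_i$ after multiplying the integrand by $1$, $w_i(\beta_1)$ or $w_i(\beta_1)w_i(\beta_2)$, where $\beta_1,\beta_2\in B_J$.

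*The diagonal terms of $T$.* The measure $\Pi_i$ does not depend on $y_i$, and $\mathrm E(u'\xi_i(\beta))^2\le C(|\beta|+n^{-1})$. Diagonalizing $A$ and using Jensen's inequality,
$$\mathrm E\,T_i'AT_i\le C\{\mathrm E\Pi_i(|\beta|)+n^{-1}\}\operatorname{tr}A\le C(\sqrt{p/n}+t)\operatorname{tr}A.$$

*The off-diagonal terms of $T$.* Take $J=\{i,j\}$. After replacement, $T_i$ and $T_j$ become
$$\tilde T_i=\xi_i(b)+\nu(\zeta_iw_j),\qquad\tilde T_j=\xi_j(b)+\nu(\zeta_jw_i).$$
We have $\mathrm E_j\tilde T_j=0$ and $\mathrm E_i\nu(\zeta_iw_j)=0$. The terms containing $\xi_i(b)$ or $\xi_j(b)$ thus drop out of the mean of $\tilde T_i'A\tilde T_j$. What remains is
$$\iint\mathrm E_i\{\zeta_i(\beta_1)w_i(\beta_2)\}'\,A\,\mathrm E_j\{\zeta_j(\beta_2)w_j(\beta_1)\}\,\nu(d\beta_1)\nu(d\beta_2).$$
By (2.8), each of the two mean vectors has Euclidean norm at most $Ct$. Thus no factor $\operatorname{tr}A$ appears in these terms. Since $\operatorname{tr}A\le p\le nt$, we conclude that
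$$\|T\|_A^2\le C(\sqrt{np}\operatorname{tr}A+n^2t^2).\tag{2.9}$$

*The term $S$.* Take $J=\{i\}$. After replacement, $S_i$ and $W$ become
$$\tilde S_i=\nu(\zeta_i(w_i-1)),\qquad\tilde W=W_i-\psi_i(0)-n\nu(gw_i).$$
Here $g=\nabla M-\nabla M(b)$ has norm at most $2Kt$ on $B_i$, and $W_i=-\sum_{j\ne i}\psi_j(0)-n\nabla M(b)$ does not depend on $y_i$. By (2.8) and the sentence after it,
$$|\mathrm E_i\tilde S_i'AW_i|\le Ct|AW_i|,\qquad|\mathrm E_i\tilde S_i'A\psi_i(0)|\le Ct\operatorname{tr}A,$$
where the second bound uses the eigenvectors of $A$. Similarly,
$$|\mathrm E_i\tilde S_i'A\nu(gw_i)|\le\iint\mathrm E_i\{|\zeta_i(\beta_1)'Ag(\beta_2)|(1+w_i(\beta_1))w_i(\beta_2)\}\,d\nu\,d\nu\le Ct^2.$$
As $\mathrm E|\psi_i(0)|\le C\sqrt p\le Cnt$, we also have $\mathrm E|AW_i|\le\|W\|_A+Cnt$. Summation over $i$ gives
$$|\mathrm E\,S'AW|\le Cnt\|W\|_A+Cn^2t^2.$$

The first identity in (2.7) now yields
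$$\|W\|_A^2\le(\|T\|_A+Cnt)\|W\|_A+Cn^2t^2.$$
So $W$ also satisfies (2.9). Apply this with $K^{-2}G^{-1}AG^{-1}$ in place of $A$, and use the second identity in (2.7). ∎

*Proof of Theorem* 2.1. By homogeneity assume $\|A\|=1$, so that $\operatorname{tr}A\ge1$. Lemma 2.4 applies by (2.5) and Lemmas 2.1(c) and 2.3. Finally, $t^2\le C(p^2n^{-2}+n^{-3/2})$, which gives (2.2). ∎

*Proof of Theorem* 2.2. By (2.2), the sum of $n\mathrm E(a'R)^2$ over any $q$ orthonormal vectors is at most $Cq\varepsilon_q$. Hence the $q$th largest eigenvalue of $n\mathrm ERR'$ is at most $C\varepsilon_q$. Let $V_q$ be spanned by the first $q-1$ eigenvectors. The same inequality shows that fewer than $q$ vectors of an orthonormal basis can violate the second moment bound.

The variable $n^{-1/2}a'G^{-1}\Psi(0)$ has variance at least $K^{-3}$. By (A2) and the Berry–Esseen theorem, its standardized distribution function is within $Cn^{-1/2}$ of $\Phi$. Chebyshev's inequality for $\sqrt n\,a'R$ at level $\varepsilon_q^{1/3}$ then gives (2.3). ∎

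## 3. EXTENSION TO NON-CONVEX DISPERSIONS

Following Bai and Wu (1997), let $\rho_i=\rho_{i1}-\rho_{i2}$, where $\rho_{i1}$ and $\rho_{i2}$ are convex with measurable subgradients $\psi_{i1}$ and $\psi_{i2}$. Put $\psi_i=\psi_{i1}-\psi_{i2}$. A global minimizer need not be consistent, so the restriction of $\hat\beta$ to $\Theta$ is now essential. We assume the following.

**(B1)** (A1)–(A3) hold for $\rho_i$ and $\psi_i$.

**(B2)** (A2) and (A3) hold for each of $\psi_{i1}$ and $\psi_{i2}$.

**THEOREM 3.1.** *Assume* (B1), (B2) *and $p\ell\le cn$, where $\ell=\log(en)$. With probability at least $1-Cn^{-100}$, $\hat\beta$ is interior to $\Theta$. The bound* (2.2) *holds with $p^2\ell^2$ in place of $p^2$. If $Q\ge K^{-1}I$, the conclusions of Theorem* 2.2 *hold with the same change in $\varepsilon_q$.*

*Proof.* We verify the hypotheses of Lemma 2.4. Put $m=\max(p\ell,n^{1/4})$ and $s=C_0m/n$, with $C_0$ large. Parts (a) and (b) of Lemma 2.1 are unchanged, and (c) follows by adding the bounds for the two convex parts.

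Let $\mathcal N$ be an $n^{-3}$-net of $\Theta$ that contains $0$ and has at most $(3n^3)^p$ points. Put
$$D(x,z)=F(z)-F(x)-(z-x)'\Psi(x),$$
and define $D_1,D_2$ in the same way from the convex parts. Each summand $X_i$ of $D(x,z)/|z-x|$ is an average of score increments along the segment. By Lemma 2.1(a) and Jensen's inequality,
$$\mathrm E|X_i|e^{|X_i|/(4K)}\le K(|z-x|+n^{-1}).$$
Bernstein's inequality gives
$$|D-\mathrm ED|\le n|z-x|(|z-x|+s)/(8K)$$
except with probability $2e^{-cns}$. The same holds for $D_1$ and $D_2$. Take a union bound over $x,z\in\mathcal N$, and use $L\le Cm$ to pass to arbitrary $z$. Except with probability $Ce^{-m}$, for all $x\in\mathcal N$, $z\in\Theta$ and $k=1,2$,
$$D(x,z)\ge cn|z-x|^2-Cns^2,\qquad0\le D_k(x,z)\le Cn(|z-x|+s)^2.\tag{3.1}$$

Taking $x=0$ and $z=\hat\beta$ gives $|\hat\beta|\le C(s+|\Psi(0)|/n)$. This yields the required fourth moment bound, and shows that $|\hat\beta|\le1/16$ except with probability $Ce^{-m}$.

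Next take $x$ nearest to the midpoint of $\beta$ and $\hat\beta$. Since $F(x)\ge F(\hat\beta)$,
$$F(\beta)-F(\hat\beta)\ge F(\beta)+F(\hat\beta)-2F(x)\ge cn|\beta-\hat\beta|^2-Cns^2.$$
Let $t$ be a large multiple of $s$. Then $F_J(\beta)-F_J(\hat\beta)\ge cnt^2$ for $|\beta-\hat\beta|\ge t$, so $|b_J-\hat\beta|\le t$. Within distance $n^{-3}$ of $\hat\beta$ we have $\lambda\{F_J-F_J(\hat\beta)\}\le1$. Comparing volumes gives
$$\Pi_J(|\beta-\hat\beta|>t)\le e\,n^{3p}e^{-cnt}\le e^{-m}.$$

Finally take $x$ nearest to $\hat\beta$. The convexity of $D_k(x,\cdot)$ and (3.1) give $|\Psi(\beta)-\Psi(x)|\le Cnt$ for $|\beta-x|\le2t$. Moving a distance $t$ from $\hat\beta$ in the direction $-\Psi(x)$ cannot decrease $F$. Hence $|\Psi(x)|\le Cnt$, and (2.6) follows. The proofs of Theorems 2.1 and 2.2 now apply. ∎

## 4. EXAMPLES AND LOWER BOUNDS

### 4.1. *Multivariate regression with a Lipschitz dispersion.*

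Let the $i$th observation be $(y_i,X_i)$, where $X_i$ is a random $p\times r$ matrix. Take $\rho_i(\beta)=\varrho(y_i,X_i'\beta)$, with $\varrho(y,\cdot)$ convex and $1$-Lipschitz. Suppose that $\mathrm E\exp(|X_i'u|/K_0)\le2$ for unit $u$. Suppose also that the conditional mean dispersion
$$\phi_i(z)=\mathrm E\{\varrho(y_i,z)-\varrho(y_i,0)\mid X_i\}$$
has Hessian bounded by $K_0$.

Then (A2) holds, since $|v'\psi_i|\le|X_i'v|$. Applying (2.1) conditionally on $X_i$ gives
$$\mathrm E\{|u'(\psi_i(\beta_1)-\psi_i(\beta_2))|\mid X_i\}\le2K_0|X_i'u|\,|X_i'(\beta_1-\beta_2)|,$$
and (A3) follows from Hölder's inequality.

If the Hessians of the $\phi_i$ are also $K_0$-Lipschitz, then $\nabla^2M$ is Lipschitz with a constant depending only on $K_0$. After rescaling, (A1) then holds whenever $G\ge K_0^{-1}I$. Subject to these conditions on $X_i$ and $G$, the results cover logistic regression. They also cover quantile and Huber regression with bounded Lipschitz conditional densities. The model need not be correctly specified.

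### 4.2. *Many coordinates estimated without error.*

*Proof of Theorem* 2.3. The hypotheses imply $p\to\infty$ and $q=o(p)$. Put $d=p-q$ and $\beta=(\theta,\eta)\in\mathbb R^q\times\mathbb R^d$. Let $x_i\in\mathbb R^d$, $e_i\in\mathbb R$ and $g_i\in\mathbb R^q$ be independent and standard normal. For a constant $\tau\in(0,1]$, define
$$\rho_i(\theta,\eta)=\max\{|\theta|,\,|e_i-x_i'\eta|\}-\tau g_i'\theta.\tag{4.1}$$
The law of this random function is invariant under $\beta\mapsto-\beta$.

Let $\chi(z)=\mathrm E|e_1+z|$, an even analytic function with $\chi''=2\Phi'$. Since $2\max(|a|,|b|)=|a+b|+|a-b|$,
$$M(\beta)=\sigma\chi(|\theta|/\sigma)-\chi(0),\qquad\sigma^2=1+|\eta|^2.$$
This is a fixed smooth function of $(|\theta|^2,|\eta|^2)$, with $\beta_0=0$ and $G=\sqrt{2/\pi}\,I$. So (A1) holds on a ball whose radius does not depend on the dimension.

The first term of (4.1) has the form considered in Section 4.1, with conditional mean $\{\chi(z+|\theta|)+\chi(z-|\theta|)\}/2$ at $z=x_i'\eta$. The Hessian of this function of $(\theta,z)$ is bounded by $\sup\chi''$. The linear term is independent of the first and cancels from score increments. Thus (A2) and (A3) hold. Moreover $Q=\operatorname{diag}(\tau^2I_q,I_d)$.

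Put $z_i=(x_i,e_i)\in\mathbb R^{d+1}$, and consider the zonotope
$$\mathcal Z=\Big\{\sum s_iz_i:|s_i|\le1\Big\}.$$
Almost surely the $z_i$ are in general position. Each facet is then a parallelotope, on which $d$ of the $s_i$ range over $[-1,1]$ and the others are fixed signs. For a unit vector $\omega$, let $s(\omega)$ be the unique coefficient vector of the boundary point in direction $\omega$. Put
$$\Lambda(\omega)=\sum_i(1-|s_i(\omega)|).$$
Let $\omega_0$ be the last coordinate vector. We claim that
$$P\{\Lambda(\omega_0)\ge d/4\}\to1.\tag{4.2}$$

By rotational invariance, $\omega_0$ may be replaced by an independent uniform direction. Given the $z_i$, let $U$ be uniform in $\mathcal Z$. Conditionally on the facet that it hits, the radial projection of $U$ is uniform on that facet. So $\Lambda(U/|U|)$ is a sum of $d$ independent uniform variables on $[0,1]$. By Hoeffding's inequality it is below $d/4$ with probability at most $e^{-d/8}$.

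The support function of $\mathcal Z$ is $\sum|\omega'z_i|$. Symmetrization and contraction give
$$\mathrm E\sup_{|\omega|=1}\Big|\sum_i|\omega'z_i|-n\sqrt{2/\pi}\Big|\le4\sqrt{n(d+1)}=o(n).$$
With probability tending to one, $\mathcal Z$ therefore lies between two centered balls whose radii have ratio at most $e^{1/32}$. The density of $U/|U|$ relative to the uniform law is then at least $e^{-(d+1)/32}$. The uniform measure of $\{\Lambda<d/4\}$ is at most $e^{(d+1)/32-d/8}$, which proves (4.2).

By linear programming duality, $s=s(\omega_0)$ satisfies
$$\sum s_ix_i=0,\qquad\sum s_ie_i=\min_\eta F(0,\eta).$$
Since $\max(|\theta|,|r|)\ge s_ir+(1-|s_i|)|\theta|$ for every real $r$,
$$F(\theta,\eta)\ge\min_{\eta_1}F(0,\eta_1)+\Big\{\Lambda(\omega_0)-\tau\Big|\sum g_i\Big|\Big\}|\theta|.$$
Also $P(\tau|\sum g_i|\ge d/4)\le16\tau^2nq/d^2$, which is at most $\delta/2$ for a small fixed $\tau$. By (4.2), every global minimizer has $\theta=0$ with probability at least $1-\delta/2-o(1)$. The first assertion of Theorem 2.1 completes the proof. ∎

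### 4.3. *Optimality of the two terms in* (2.2).

Let $p\to\infty$ with $p=o(n)$.

For the second term, write $\beta=(\theta,\eta)\in\mathbb R\times\mathbb R^{p-1}$, and take
$$\rho_i(\beta)=\tfrac12|\beta-y_i|^2+\tfrac18\theta|\eta|^2,\qquad y_i\sim N(0,I_p).$$
This is convex on $\Omega=\{|\beta|<2\}$ and satisfies (A1)–(A3). The estimating equations show that, with probability tending to one, the first coordinate of $R$ equals $-|\hat\eta|^2/8$. This is $-(1+o_P(1))p/(8n)$. Rotating the first axis to a leading eigenvector of $A$ gives $\mathrm E\,R'AR\ge c\|A\|p^2/n^2$.

For the first term, take $\rho_i(\beta)=|e_i-x_i'\beta|$ with $(x_i,e_i)\sim N(0,I_{p+1})$. Section 4.1 applies, and
$$R=\hat\beta-\sqrt{\pi/2}\,n^{-1}\sum x_i\operatorname{sgn}e_i.$$
Almost surely, the global minimizer is unique and equals the interpolant $\beta_J$ of a set $J$ of $p$ observations.

Fix $J$ and put $s_i=\operatorname{sgn}(e_i-x_i'\beta_J)$. Condition on the observations in $J$, on $(x_i'\beta_J,e_i)_{i\notin J}$, and on $\sum_{i\notin J}s_ix_i$. These determine whether $\beta_J$ is optimal. Orthogonally to $\beta_J$, the remaining $x_i$ are standard normal vectors conditioned only on that sum. In each of these $p-1$ directions, $\sum x_i\operatorname{sgn}e_i$ has conditional variance
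$$\frac{4N(n-p-N)}{n-p},\qquad N=\#\{i:e_i(e_i-x_i'\beta_J)<0\}.$$

It remains to estimate $N$ at the optimal $J$. Theorem 2.1 gives $n|\hat\beta|^2/p\to\pi/2$ in probability. The set $\{e(e-x'\beta)<0\}$ has probability $\pi^{-1}\arctan|\beta|$. These sets form a class whose shatter coefficient satisfies $\log\mathcal S(2n)\le Cp\log(n/p)$.

The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) states that, with probability at least $1-\delta$, the empirical and true probabilities of all sets in the class satisfy
$$|P_n-P|\le2\{\max(P_n,P)[\log\mathcal S(2n)+\log(8/\delta)]/n\}^{1/2}.$$
Since $(p/n)\log(n/p)=o(\sqrt{p/n})$, we obtain $N/\sqrt{np}\to(2\pi)^{-1/2}$ in probability. Summing the conditional variances over $J$ gives
$$\mathrm E\{|R|^2;\,|\hat\beta|<1/4\}\ge c(p/n)^{3/2}.$$
By rotational invariance, the second moment matrix of $R$ on this event is a multiple of $I$. Hence $\mathrm E\,R'AR\ge c\,p^{1/2}n^{-3/2}\operatorname{tr}A$.

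Thus, for every $A$, the bound (2.2) is attained up to a constant factor by one of these two models.
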